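# Minimizing a balanced decision tree is hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree is called complete if all its leaves have the same depth. Zantema and Bodlaender proved that it is NP-hard to find a smallest tree equivalent to a given decision tree, by means of trees that are very deep.

We prove that the problem remains NP-hard for complete trees, even if on every level but the last all nodes test the same attribute. If this holds on the last level too, the tree is a truth table and the problem can be solved in polynomial time.

Our reduction applies to arbitrary trees and to training sets, and it preserves the optimum up to scaling and rounding. It yields strong limits on approximation for complete trees. It also shows that a tree of depth $d$ may have no nearly minimal equivalent tree of depth less than $2^{\Omega(d)}$.

## 1 Introduction

A decision tree classifies an instance by testing its attributes one at a time, where each test may depend on the earlier outcomes. Trees that describe the same function are called *(decision) equivalent*. Zantema and Bodlaender [17] showed that minimizing the size of a given tree within its equivalence class is NP-hard.

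For a graph on $n$ vertices, they consider the function that accepts exactly the characteristic vectors of the edges. This function has a tree of size polynomial in $n$, but no tree can accept an instance before testing all $n$ attributes. The hardness lies in merging these long paths. Trees met in applications are usually shallow, so we ask about the opposite extreme, where the depth is the logarithm of the number of leaves:

> Given a *complete* decision tree, that is, one with all leaves at the same depth, and a number $k$. Does an equivalent tree of size at most $k$ exist?

There is good reason to expect this question to be easier. For a tree with $N$ leaves, dynamic programming finds a smallest equivalent tree of depth at most $D$ in time $N^{O(D)}$, see [7, 14]. If every tree of depth $d$ had a minimal equivalent tree of depth polynomial in $d$, our question could therefore be answered in quasi-polynomial time. Moreover, a complete tree in which all nodes on a level test the same attribute is a truth table, and for truth tables polynomial time suffices [7].

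We prove that the question is nevertheless NP-complete, as soon as the nodes on the *last* level may test different attributes. We call such trees *near-tables*. In fact, every decision tree $P$ can be transformed in polynomial time into a near-table $T$ and a number $K$ with

$$L(P)=\lfloor L(T)/K\rfloor ,$$

where $L$ denotes the minimal number of leaves. Small trees for $T$ can be translated back efficiently.

The same holds if $P$ is a training set. Finding a smallest tree consistent with a training set is NP-hard [8], and in [17] this problem is set apart from the equivalence problem, in which no instance is left unspecified. Our transformation removes the unspecified instances while preserving both exact and approximate optima. For exact minimization of disjunctive normal forms, such a removal goes back to Gimpel [6]. We know of no earlier counterpart for decision trees.

The strongest earlier results that we know concern approximation for unrestricted trees. Sieling [16] excluded every constant ratio unless P = NP. He also excluded the ratio $2^{(\log s)^\gamma}$, for minimal size $s$ and any $\gamma<1$, unless NP has quasi-polynomial time algorithms. Koch, Strassle and Tan [9, 10] recovered these bounds from variants of the edge function and extended them to learning with queries. As far as we know, no hardness result was available for trees of logarithmic depth. For near-tables with $N$ leaves we exclude the ratio $2^{(\log N)^\gamma}$ assuming only P ≠ NP, and a ratio $N^\varepsilon$ assuming FPT ≠ W[2].

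We also prove, without any assumption, that minimizing a balanced tree can force it to become extremely unbalanced. There are near-tables of depth $d$ for which every equivalent tree within a factor $2^{\varepsilon d}$ of minimal size has depth at least $2^{\varepsilon d}$. So minimizing under a depth bound, as is done in practice [13], can cost a factor polynomial in the size of the given tree.

The main idea is that the choice between equally small trees can carry a message. The function "$p,q,r$ are not all equal" has several minimal trees, which cut the instance space in different places. The parity of many copies of this function has exponentially many minimal trees. If one of them is selected by a word of an error-correcting code, then nearly every leaf reveals which word was used. We define a function that decodes this word and becomes expensive unless the word names a solution of a given search problem. A small tree then has to solve the search problem, however long the paths needed for that.

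Section 2 fixes the terminology. The transformation is given in Section 3 and its consequences in Section 4. Section 5 contains some open questions.

## 2 Basic definitions

All attributes and classifications are binary, and logarithms have base 2. An *instance* over a finite set $A$ of attributes is a map $x:A\to\{0,1\}$. As in [17], a decision tree is a leaf $0$ or $1$, or has the form $p(T,U)$, where $T$ is used if the attribute $p$ has value 1 and $U$ otherwise. We write $T(x)$ for the value of $T$ on $x$, and $T\simeq U$ if $T$ and $U$ are equivalent.

The *size* of $T$ is its number of internal nodes. It is more convenient to count leaves, so we put $|T|=\mathsf{size}(T)+1$. For a function $f$, let $L(f)$ be the least value of $|T|$ over all trees $T$ computing $f$. We assume that no path tests an attribute twice, and that trees test only the attributes under consideration. Other tests can be removed without increasing size or depth.

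A *near-table* is a complete tree in which, on every level of internal nodes except possibly the last, all nodes test the same attribute.

A *cube* is a set of instances obtained by fixing the values of some attributes. Its *width* is the number of fixed attributes. Two cubes are disjoint if and only if they fix some attribute to opposite values. The instances reaching a node $v$ form a cube $[v]$. For a subset $A$ of the attributes, $[v]_A$ denotes the cube over $A$ given by the tests of attributes in $A$ on the path to $v$.

A *partial tree* $P$ may also have leaves labelled $*$. A decision tree $U$ is *consistent* with $P$ if $U(x)=P(x)$ whenever $P(x)\neq *$. Let $L(P)$ be the least value of $|U|$ over these trees; clearly $L(P)\le|P|$. If $P$ has no leaf $*$, consistency is just equivalence. A training set of $m$ distinct instances over $n$ attributes can be written as a partial tree with at most $mn+1$ leaves: test the attributes in a fixed order, and stop with $*$ when no observation is left.

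A *cover* is a list of cubes whose union contains all instances. A tree *solves* a cover if the cube of each leaf is contained in a member of the cover. The labels of the leaves play no role here. This is the search problem of an unsatisfiable set of clauses [12].

The *projections* of a tree to a subset $A$ of its attributes are defined inductively:

- a leaf is its own only projection;
- for $p\in A$, the projections of $p(V_1,V_0)$ are the trees $p(U_1,U_0)$ in which each $U_i$ is a projection of $V_i$;
- for $p\notin A$, the projections of $p(V_1,V_0)$ are those of $V_1$ together with those of $V_0$.

For example, substituting fixed values for all attributes outside $A$ gives a projection. A projection of $V$ is no deeper than $V$. Each of its leaves is a leaf $v$ of $V$, and its cube in the projection is $[v]_A$. If the leaves have nonnegative weights, the *weight* $w(V)$ of a tree is the sum of the weights of its leaves. A projection of minimal weight can be computed bottom-up in polynomial time, by taking sums at nodes labelled in $A$ and minima at the other nodes.

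## 3 The main result

We pass from a partial tree to a cover by narrow cubes, and from that cover to a total function. We start with two tools. The first is the Gilbert–Varshamov construction.

**Lemma 1** *For integers $1\le m\le D$ one can compute in time $2^{O(D)}$ an $m\times 5D$ matrix over $\mathbb F_2$ in which every nonempty sum of distinct rows has more than $D$ ones.*

**Proof:** Choose the rows one by one, each at Hamming distance more than $D$ from the span of the earlier rows. A ball of radius $D$ contains at most $(5e)^D<2^{4D}$ vectors, and the span contains fewer than $2^D$ vectors. So exhaustive search among the $2^{5D}$ vectors always succeeds. □

The second tool is a weighted form of the product formula for parities of functions, see Savický [15] and Sieling [16].

**Lemma 2** *Let $V$ be a tree over the disjoint union of $A$ and $Y$, with nonnegative leaf weights. Let $h$ be a function of the attributes in $Y$ that is constant on $[v]_Y$ for every leaf $v$. Then some projection of $V$ to $A$ has weight at most $w(V)/L(h)$.*

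*In particular, $L(g\oplus h)\ge L(g)L(h)$ for every function $g$ of the attributes in $A$ and every function $h$ of those in $Y$.*

**Proof:** We use induction on $V$. If $V$ is a leaf, then $L(h)=1$. Otherwise let $V=p(V_1,V_0)$. If $p\in A$, combine the projections obtained for $V_1$ and $V_0$.

If $p\in Y$, let $h_i$ be $h$ with $p$ fixed to $i$. By induction, $V_i$ has a projection of weight at most $w(V_i)/L(h_i)$. The smaller of these two bounds is at most

$$\frac{w(V_1)+w(V_0)}{L(h_1)+L(h_0)}\le\frac{w(V)}{L(h)}.$$

For the last statement, give weight 1 to all leaves of a minimal tree for $g\oplus h$. Both $g$ and $h$ are constant on each leaf. So the first statement applies, and every projection to $A$ computes $g$ after relabelling its leaves. □

We now construct the cover. Informally, a tree can defend the answer $b$ by reading a block of new attributes, which names a leaf of $P$ with the opposite label, and then showing that the instance avoids that leaf. Each answer has its own block. A tree that starts reading before it knows the answer may have to read both.

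**Lemma 3** *Let $P$ be a partial tree over $A$ in which both labels 0 and 1 occur. Let $M\ge|P|$, $n=\lceil\log M\rceil$ and $K_1=2^{10n}$. In time polynomial in $M$ one can compute a cover $\mathcal Q$ over $A$ and $20n$ new attributes. It has at most $2^{11n+1}$ cubes, each fixing $10n$ new attributes and one attribute of $A$, and it has the following properties.*

*(a) If $U$ is consistent with $P$, then some tree with $K_1|U|$ leaves solves $\mathcal Q$.*

*(b) From a tree $W$ that solves $\mathcal Q$ and has $|W|<K_1M$, one can compute in polynomial time a tree $U$ consistent with $P$ such that $|U|\le|W|/K_1$ and $U$ is no deeper than $W$.*

**Proof:** Let $\Gamma$ be the $n\times10n$ matrix given by Lemma 1 for $m=n$ and $D=2n$. Its rows remain independent when any $2n$ columns are deleted. Hence the map $\alpha\mapsto\Gamma\alpha$ remains onto $\mathbb F_2^n$ when up to $2n$ coordinates of $\alpha$ are fixed. This use of a code is taken from Chor et al. [4].

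For $b\in\{0,1\}$, compose this map with a surjection from $\mathbb F_2^n$ onto the cubes of the leaves of $P$ labelled $1-b$. This assigns a cube $C_b(\alpha)$ to every $\alpha\in\{0,1\}^{10n}$, with the following property.

> (†) If at most $2n$ coordinates of $\alpha$ are fixed, the others can be chosen so that $C_b(\alpha)$ is the cube of any prescribed leaf of $P$ labelled $1-b$.

Add two blocks $B_0,B_1$ of $10n$ attributes each, and write instances as $(x,\alpha_0,\alpha_1)$. For every $b$, every $\alpha$, and every attribute $p$ that $C_b(\alpha)$ fixes, say to the value $c$, put into $\mathcal Q$ the cube

$$\alpha_b=\alpha,\qquad x(p)=1-c .$$

We say that this cube has *type* $b$. There are at most $2\cdot2^{10n}\cdot M\le 2^{11n+1}$ such cubes. An instance lies in a cube of type $b$ exactly if $x\notin C_b(\alpha_b)$. Since $C_0(\alpha_0)$ and $C_1(\alpha_1)$ belong to different leaves of $P$, they are disjoint. So $\mathcal Q$ is a cover.

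For (a), replace every leaf of $U$ labelled $b$ by a complete tree testing $B_b$. The cube of the old leaf is disjoint from every $C_b(\alpha)$, so the two fix some attribute to opposite values. Hence every new leaf lies in a cube of type $b$.

For (b), note that every leaf of $W$ fixes at least $10n$ new attributes. On each path of $W$, call the first node whose cube fixes exactly $2n$ new attributes *critical*. A critical node $v$ is *bad* if $P$ takes both values 0 and 1 on $[v]_A$, and *good* otherwise. All leaves below a critical node are at distance at least $8n$ from it, so there are at least $2^{8n}$ of them.

We claim that there are at least $2^{9n}$ leaves below a bad node $v$. Choose $b$ such that $[v]$ fixes at most $n$ attributes of $B_b$, and choose $x\in[v]_A$ with $P(x)=b$. By (†) there is a value of $\alpha_{1-b}$, compatible with $[v]$, such that $x\in C_{1-b}(\alpha_{1-b})$. Keep $x$ and $\alpha_{1-b}$ fixed, and let $\alpha_b$ range over its at least $2^{9n}$ values compatible with $[v]$. All these instances reach $v$, and none lies in a cube of type $1-b$. So each reaches a leaf contained in a cube of type $b$. Such a leaf fixes all of $B_b$, so these leaves are distinct. This proves the claim.

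Cut $W$ off at the critical nodes. Give the good nodes weight 1 and the bad nodes weight $M\le 2^n$. By the two bounds above, the resulting tree has weight at most $|W|/2^{8n}$. If uniformly random values are substituted for the new attributes, each critical node survives with probability $2^{-2n}$. Hence a projection to $A$ of minimal weight has weight at most $|W|/K_1<M$.

This projection has only good leaves, and at most $|W|/K_1$ of them. Label a leaf 1 if its cube meets a leaf of $P$ labelled 1, and label it 0 otherwise. The result is the required tree $U$. □

Next we show how a tree can send a message to its own leaves. Let $\mathsf{nae}(p,q,r)$ be 1 if the three attributes are not all equal, and 0 otherwise. Fixing any one attribute leaves a function that depends on both others and so needs three leaves. Hence $L(\mathsf{nae})\ge6$. This bound is attained by both

$$H_0=r(p(q(0,1),1),\,q(1,p(1,0)))\quad\text{and}\quad H_1=p(q(r(0,1),1),\,r(1,q(1,0))).$$

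Write cubes as strings of values for $pqr$, with a dash for a free attribute. We say that the instances in `10-` have *signal* 0, that those in `-10` have *signal* 1, and that the other four have no signal. The leaves of the two trees are divided as follows.

| tree | signal 0 | signal 1 | no signal |
|---|---|---|---|
| $H_0$ | `100`, `101` | `-10` | `000`, `111`, `0-1` |
| $H_1$ | `10-` | `010`, `110` | `000`, `111`, `0-1` |

So a uniformly random leaf of $H_b$ has signal $b$ with probability $1/3$, and signal $1-b$ with probability $1/6$. This is a noisy channel, and the standard estimate for decoding applies to it.

**Lemma 4** *Let $m\ge1$, $t=750m$ and $K_2=6^t$, and let $Y$ be a set of $3t$ attributes. There are functions $h:\{0,1\}^Y\to\{0,1\}$ and $\mathsf{dec}:\{0,1\}^Y\to\{1,\dots,2^m\}$, computable in time $2^{O(m)}$, with the following properties.*

*(a) $L(h)=K_2$.*

*(b) For every $i\in\{1,\dots,2^m\}$ there is a tree $G_i$ for $h$ with $K_2$ leaves such that $\mathsf{dec}$ is constant on each leaf, and differs from $i$ on at most $2^{-5m}K_2$ leaves.*

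**Proof:** Divide $Y$ into $t$ triples, and let $h$ be the parity of the $t$ values of $\mathsf{nae}$. Lemma 2 gives $L(h)\ge6^t$.

By Lemma 1 with $D=150m$ we can compute words $u_1,\dots,u_{2^m}\in\{0,1\}^t$ at pairwise distance more than $150m$. The *score* of $i$ on an instance $y$ is the number of positions $j$ for which the $j$th triple has signal $u_i(j)$. Let $\mathsf{dec}(y)$ be the least index of maximal score.

The tree $G_i$ treats the triples in order, using $H_{u_i(j)}$ for the $j$th triple. It has $6^t$ leaves, and on each leaf both $h$ and all signals are constant. This proves (a), and shows that $\mathsf{dec}$ is constant on each leaf.

A uniformly random leaf of $G_i$ consists of independent, uniformly random leaves of the $t$ small trees. Fix $i'\ne i$. The score of $i'$ minus the score of $i$ is a sum of more than $150m$ independent variables $\xi_j$, one for each position where the two words differ. Each $\xi_j$ takes the values $1,-1,0$ with probabilities $1/6,1/3,1/2$. Thus

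$$\mathbb E\big[(3/2)^{\xi_j}\big]=\frac14+\frac29+\frac12=\frac{35}{36}.$$

Since $(35/36)^{25}<1/2$, Markov's inequality gives

$$\Pr[\mathsf{dec}=i']\le\Pr\Big[\sum_j\xi_j\ge0\Big]\le(35/36)^{150m}\le2^{-6m}.$$

Summing over $i'$ proves (b). □

The next function reads the message as the name of a cube. If the instance is outside that cube, the tree has to compute an additional parity. We write $\mathsf{par}(z)$ for the parity of $z$.

**Lemma 5** *Let $\mathcal Q=(Q_1,\dots,Q_{2^m})$ be a cover over $A$ by cubes of width at most $m$, with repetitions allowed. Take $Y,h,\mathsf{dec},K_2$ from Lemma 4, and let $Z$ be a set of $m+1$ further attributes. For instances $x,y,z$ over $A,Y,Z$ define*

$$F(x,y,z)=\begin{cases}h(y)&\text{if }x\in Q_{\mathsf{dec}(y)},\\ h(y)\oplus\mathsf{par}(z)&\text{otherwise.}\end{cases}$$

*(a) If $W$ solves $\mathcal Q$ and $|W|\le2^m$, then $L(F)<K_2(|W|+1)$.*

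*(b) From a tree $V$ for $F$ with $|V|<K_22^m$, one can compute in polynomial time a tree $W$ solving $\mathcal Q$ such that $|W|\le|V|/K_2$ and $W$ is no deeper than $V$.*

**Proof:** For (a), choose for each leaf of $W$ a cube $Q_i$ containing it, and replace the leaf by $G_i$. On the new leaves with $\mathsf{dec}=i$, the function $F$ equals $h$ and is constant. At every other new leaf, test all of $Z$ and the still untested attributes fixed by $Q_{\mathsf{dec}}$. This determines $F$ and takes at most $2^{2m+1}$ leaves. The total number of leaves is at most

$$K_2|W|\,(1+2^{-5m}2^{2m+1})\le K_2(|W|+2^{1-2m})<K_2(|W|+1).$$

For (b), call a leaf $v$ of $V$ *good* if $[v]_A$ is contained in a member of $\mathcal Q$, and *bad* otherwise. Give good leaves weight 1 and bad leaves weight $2^m$.

A bad leaf $v$ fixes all attributes of $Z$. Indeed, take any $y\in[v]_Y$. There is an $x\in[v]_A$ outside $Q_{\mathsf{dec}(y)}$, and then $F(x,y,z)=h(y)\oplus\mathsf{par}(z)$ has to be constant for $z\in[v]_Z$.

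Substitute for $z$ one of the $2^m$ vectors of even parity, chosen uniformly at random. A bad leaf survives with probability at most $2^{-m}$, so every leaf contributes at most 1 to the expected weight. Hence some substitution leaves a tree $V'$ of weight at most $|V|$.

As the parity is even, $V'$ computes $h(y)$. By Lemma 2 it has a projection to $A$ of weight at most $|V|/K_2<2^m$, and this is also a projection of $V$. So a projection of $V$ to $A$ of minimal weight has only good leaves, and at most $|V|/K_2$ of them. We take it as $W$. □

**Theorem 6** *Given a partial tree $P$ and an integer $M\ge\max(|P|,2)$, one can compute in time polynomial in $M$ a near-table $T$ of depth $O(\log M)$ and a positive integer $K$ such that*

$$K\,L(P)\le L(T)<K\,(L(P)+1).$$

*Moreover, from any $V\simeq T$ with $|V|<KM$, one can compute in polynomial time a tree $U$ consistent with $P$ such that $|U|\le|V|/K$ and $U$ is no deeper than $V$.*

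**Proof:** If one of the labels 0 and 1 does not occur in $P$, then a single leaf is consistent with $P$. Take this leaf for both $T$ and $U$, and put $K=1$.

Otherwise let $A$ be the set of attributes in $P$, and take $n,\mathcal Q,K_1$ from Lemma 3. Put $m=12n$. The cover $\mathcal Q$ has at most $2^m$ cubes, of width at most $m$, and $K_1M\le2^m$. Repeat cubes until there are exactly $2^m$. Let $F$ be the function that Lemma 5 assigns to this cover over $A\cup B_0\cup B_1$, and put $K=K_1K_2$.

The tree $T$ first tests all attributes in $B_0\cup B_1\cup Y\cup Z$, in a fixed order. After that the cube $Q_{\mathsf{dec}(y)}$ is known, and it fixes just one attribute of $A$. The last level of $T$ tests this attribute, which determines $F$. So $T$ is a near-table for $F$ of depth

$$20n+2250m+(m+1)+1=O(\log M),$$

and it can be written down in time polynomial in $M$.

By Lemma 3(a), the cover is solved by a tree with $K_1L(P)\le 2^m$ leaves. Lemma 5(a) gives

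$$L(T)<K_2(K_1L(P)+1)\le K(L(P)+1).$$

Now let $V\simeq T$ and $|V|<KM\le K_22^m$. Lemma 5(b) yields a tree $W$ solving $\mathcal Q$ with $|W|\le|V|/K_2<K_1M$. Lemma 3(b) then yields a tree $U$ consistent with $P$ with $|U|\le|V|/K$. Neither step increases the depth.

Finally, suppose that $L(T)<KL(P)$. Since $L(P)\le M$, the previous paragraph applies to a minimal tree $V\simeq T$ and gives $|U|<L(P)$. This is a contradiction. □

## 4 Some consequences

We first answer the question of the introduction.

**Theorem 7** *It is NP-complete to decide, given a near-table and an integer $k$, whether some equivalent decision tree has size at most $k$.*

**Proof:** For arbitrary decision trees the problem is NP-complete [17, Theorem 5]. Apply Theorem 6 to an arbitrary decision tree $P$, with $M=\max(|P|,2)$. Then $L(P)\le k+1$ if and only if $L(T)<K(k+2)$. So $P$ has an equivalent tree of size at most $k$ if and only if $T$ has one of size at most $K(k+2)-2$. □

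A tree of depth $d$ contains fewer than $2^d$ attributes, so dynamic programming over all cubes minimizes it in time $2^{O(2^d)}$. An algorithm with running time $2^{2^{o(d)}}$ would, by Theorem 7, solve every problem in NP in time $2^{n^{o(1)}}$. Unless that is possible, the dependence on the depth is doubly exponential.

The next statement needs no complexity assumption.

**Theorem 8** *There is an $\varepsilon>0$ such that, for infinitely many $d$, some near-table $T$ of depth $d$ has the following property. Every $V\simeq T$ with $|V|\le2^{\varepsilon d}L(T)$ has depth at least $2^{\varepsilon d}$.*

**Proof:** Let $P$ be a tree with $n+1$ leaves for the disjunction of $n\ge2$ attributes. Every equivalent tree has to test all $n$ attributes on the all-zero instance. Apply Theorem 6 with $M=n(n+2)$. The depth $d$ of $T$ is $O(\log n)$, so $n\ge2^{\varepsilon d}$ for an absolute constant $\varepsilon>0$.

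If $V\simeq T$ and $|V|\le nL(T)$, then $|V|<nK(n+2)=KM$. Hence some tree equivalent to $P$ is no deeper than $V$, and so $V$ has depth at least $n$. For a minimal $V$ this also shows that $2^d\ge|V|>n$, so $d$ takes infinitely many values. □

For approximation we use three published results.

- Given a monotone formula of length $s$ that is a conjunction of disjunctions of conjunctions, let $\tau$ be the least number of true variables in a satisfying assignment. For every $\gamma<1$, it is NP-hard to estimate $\tau$ within a factor $2^{(\log s)^\gamma}$ [5]. The problem was introduced in [2] to obtain such bounds for the length of proofs.
- It is W[2]-hard, with parameter $k$, to distinguish set cover instances that can be covered by $k$ sets from those that cannot be covered by $2k$ sets [11].
- In time polynomial in $D$ and $2^R$ one can compute a multiset $S$ in $\mathbb F_2^D$ on which the average of $(-1)^{\lambda(x)}$ has absolute value at most $2^{-R}$, for every nonzero linear form $\lambda$ [3].

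Such a multiset $S$ meets every affine subspace of codimension $j\le R$. Indeed, expanding the indicator of the subspace shows that it contains a fraction at least $2^{-j}(1-(2^j-1)2^{-R})>0$ of $S$.

**Theorem 9** *Suppose that a polynomial time algorithm finds, for every near-table with $N$ leaves, an equivalent tree of at most $\rho(N)$ times the minimal size.*

*(a) If $\rho(N)=2^{(\log N)^\gamma}$ with $0<\gamma<1$, then P = NP.*

*(b) There is an $\varepsilon>0$ such that $\rho(N)=N^\varepsilon$ implies FPT = W[2].*

**Proof:** Write a training set as a partial tree $P$, and apply Theorem 6 with $M=\max(|P|,2)$. Then $N=|T|$ is polynomial in $|P|$, and the output $V$ of the algorithm satisfies

$$L(P)\le|V|/K\le2\rho(N)L(P).$$

So it suffices to give training sets for which such an estimate of $L(P)$ is hard to obtain.

For (a), take a formula as above with $n$ variables. Regard it as a nonempty set of *clauses*, each a nonempty set of *terms*, each a nonempty set of variables. Then $1\le\tau\le n$. As attributes take the variables, $n$ copies $g^1,\dots,g^n$ of each term $g$, and a block of $\ell$ further attributes. Here $\ell\ge1$ is least such that $2^\ell$ is at least the total number of copies.

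For a set $S$ of variables and copies, let $(S,z)$ be the instance in which exactly the variables and copies in $S$ are 1, and the last block has value $z$. For every $z$, the training set contains

- the instances $(S,z)$ with class $\mathsf{par}(z)$, where $S$ is $\emptyset$, or $\{p\}$ for a variable $p$, or $\{p,g^j\}$ with $p\in g$;
- the instances $(\{g^j: g\in C\},z)$ with class 0, for every clause $C$ and every $j$.

We claim that $\tau2^{\ell-1}\le L(P)\le3\tau2^\ell$.

For the upper bound, let $I$ be a satisfying set of $\tau$ variables. Build a path, continuing on value 0, that tests the variables in $I$ and then all copies of terms contained in $I$. Put a parity tree for $z$ at the end of the path and on the 1-branch of each variable. Put a leaf 0 on the 1-branch of each copy. All observations of the first kind reach a parity tree, and all observations of the second kind reach one of these leaves 0. The tree has at most $(\tau+2)2^\ell\le3\tau2^\ell$ leaves.

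For the lower bound, take any consistent tree. A leaf reached by an observation of the first kind fixes all of $z$. So it suffices to find $\tau$ such leaves for each $z$ of odd parity. Let $I$ be the set of variables tested on the path of $(\emptyset,z)$.

If $I$ satisfies the formula, then the observations $(\{p\},z)$ with $p\in I$ leave this path at $\#I\ge\tau$ different nodes. Otherwise some clause $C$ has no term contained in $I$. For every $j$ the path tests some $g^j$ with $g\in C$, because $(\emptyset,z)$ and $(\{g^j:g\in C\},z)$ have different classes. For $p\in g\setminus I$, the observation $(\{p,g^j\},z)$ leaves the path at that test. This gives $n\ge\tau$ different leaves and proves the claim.

Thus we can estimate $\tau$ within a factor $12\rho(N)=2^{O((\log s)^\gamma)}$. For $\gamma<\gamma'<1$ and large $s$ this is less than $2^{(\log s)^{\gamma'}}$, so P = NP.

For (b), we use the parity construction of Alekhnovich et al. [1], with explicit sets in place of random examples. Take a set cover instance of length $s$ with $n$ sets and parameter $k\ge1$, in which every element belongs to some set. For an element $e$, let $\chi_e\in\{0,1\}^n$ indicate the sets containing $e$. Put

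$$\ell=\max(4,\lceil(\log s)/k\rceil),\qquad X=2^{k\ell},$$

so that $\max(16,s)\le X\le16^ks$. Take one block of $\ell$ attributes for each set. Let $E_u$ be the affine space of instances whose vector of block parities is $u$.

For $u=0$ and for each $u=\chi_e$, compute a set $S_u\subseteq E_u$ that meets every affine subspace of $E_u$ of codimension at most $2k\ell$. The training set gives class 0 to $S_0$ and class 1 to every $S_{\chi_e}$. All this takes time $X^{O(1)}$, and $N\le X^c$ for an absolute constant $c$.

If $k$ sets cover all elements, then testing their blocks shows that $L(P)\le X$.

Suppose that no $2k$ sets cover all elements, and take a consistent tree. Walk down from its root by fair coin tosses, except that a test completing a block is answered so as to make its parity even. During the first $2k\ell$ steps at most $2k$ blocks are completed, and the corresponding sets miss some element $e$. So the current cube meets both $E_0$ and $E_{\chi_e}$. As its width is at most $2k\ell$, it meets both $S_0$ and $S_{\chi_e}$, and the walk is not yet at a leaf.

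Hence the walk always makes at least $2k\ell-2k\ge3k\ell/2$ coin tosses. Each leaf is reached with probability at most $X^{-3/2}$, so $L(P)\ge X^{3/2}$.

For $\varepsilon=1/(5c)$ we have $2\rho(N)\le2X^{1/5}<X^{1/2}$. The two cases can then be distinguished in time $2^{O(k)}s^{O(1)}$, so FPT = W[2]. □

## 5 Concluding remarks

Minimizing a near-table is as hard as minimizing an arbitrary decision tree, and at least as hard as fitting a smallest tree to a training set. This holds for exact and approximate solutions alike, up to a polynomial change in the input size and a factor 2 in the ratio. Long paths remain essential to the hardness, but they need only occur in the solution.

We have not tried to optimize the constants, and the $\varepsilon$ in Theorem 8 is tiny. The largest depth forced by minimizing a tree of depth $d$ lies between $2^{\varepsilon d}$ and $2^d$ for infinitely many $d$. It would be interesting to know the right exponent, and how far minimization can increase the depth for the small values of $d$ that occur in practice.

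We also leave open whether Theorem 6 has a converse. Can every decision tree be transformed in polynomial time into an ordinary training set that has the same optimum, up to scaling and rounding?
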